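# The Sample Complexity of List-Decodable Learning from Untrusted Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study list-decodable learning from $n$ sources that report $k$ samples each, when only a fraction $\alpha$ of the sources is reliable. Consider estimating a Gaussian mean in $\mathbb R^d$ to error $\varepsilon\gtrsim\sqrt{\log(1/\alpha)/k}$ with a list of $O(1/\alpha)$ candidates. We show that $\Theta(d/(\alpha^2k\varepsilon^2))$ sources are necessary and sufficient against the standard adversary, who sees the reliable data. Against an oblivious adversary the answer is $\Theta(d/(\alpha k\varepsilon^2))$. In high dimension and with slowly growing lists, we determine both minimax errors exactly to first order. Their ratio is $1+\sqrt{(1-\alpha)/\alpha}$, and the larger one is attained in polynomial time. The same gap between $1/\alpha$ and $1/\alpha^2$ arises in agnostic learning of VC classes.

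## I. Introduction

Training data are often pooled from many contributors, most of whom cannot be vetted. When the reliable contributors are a minority, no single estimate can be trusted. It is nevertheless possible to output a short list that contains an accurate estimate. This is *list-decodable learning* [1].

Its basic instance is the estimation of a Gaussian mean in $\mathbb R^d$ from $n$ points, of which $\alpha n$ are reliable. With unlimited data and a list of size $O(1/\alpha)$, the optimal error is $\Theta(\sqrt{\log(1/\alpha)})$ [2]. The amount of data needed is less well understood. Up to logarithms, $d/\alpha$ points are necessary, because about $d$ of them must be reliable. The known information-theoretic argument [2], [3] compares two candidate reliable sets on their intersection. That intersection may contain only about $\alpha^2n$ points, so the argument needs $d/\alpha^2$ points. To our knowledge, it has been open whether the second factor of $1/\alpha$ is necessary.

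We show that it is necessary, and that it is caused by the adversary's access to the reliable samples.

### A. Main contributions

1. We prove a lower bound of order $d/\alpha^2$ on the sample complexity. It holds for lists of size $O(1/\alpha)$. Once $n$ and $d$ are large, it holds for every list size that depends only on $\alpha$.

2. We identify the exact constant. For fixed $\alpha<1/2$, $d/n\to\infty$, and slowly growing lists, the minimax error is
$$(1+o(1))\big(\sqrt\alpha+\sqrt{1-\alpha}\big)\sqrt{d/(\alpha^2nk)}.$$
A polynomial-time algorithm attains it.

3. Against an oblivious adversary, we give a general reduction from list decoding to ordinary learning. Its leading error term is that of a learner who is told which sources are reliable.

4. We extend the separation to agnostic learning of VC classes.

### B. Related works

Efficient list-decoding algorithms achieve error $O(\alpha^{-1/2})$ from $O(d/\alpha)$ points [4], [5]. Our lower bound shows that, at this sample size, their error is optimal even for Gaussian data. Dishonest majorities have also been studied in crowdsourcing [6], [7]. Untrusted batches were studied with an honest majority in [8], [9], and for list-decodable regression in [10].

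Adaptive and oblivious adversaries are equivalent in broad generality, up to a polynomial increase in sample size [11], [12]. Separations are known for Gaussian mean *testing* [13] and for the learnability of a specially constructed distribution class [14]. Ours concerns Gaussian mean estimation and classification.

We use several earlier ideas.

- Stage 1 of Algorithm 1 is the intersection argument of [2], [3]. We claim no novelty for the upper bounds that follow from it alone, namely Theorem 1(a) and the adaptive upper bound in Theorem 4.
- The minimax step in Stage 2 resembles proofs of the dense model theorem [15]. Stage 3 is Maurey's sampling argument.
- Algorithm 2 combines enumeration of a base learner's outputs [16], sleeping experts [17], and a standard calibration of p-values [18]. Online guarantees for an unknown set of honest users appear in [19]. Unequal data splits that preserve a sharp constant are used in [20], [21].
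- Overlapping planted sets arranged along lines appear in Steinhardt's lower bound for semi-random planted clique [22].

### C. Outline

Section II defines the model, Section III describes the algorithms, and Section IV states the results. Sections V–VII prove Theorems 1–3. The appendices contain a concentration lemma and the proof for classification.

## II. Problem statement

Let $\alpha\le1/2$, and suppose that $h:=\alpha n$ is a positive integer. Write
$$s:=\alpha^2n,\qquad \Lambda:=\sqrt{\log(e/\alpha)},\qquad \kappa(\alpha):=\sqrt\alpha+\sqrt{1-\alpha}.$$
The symbols $c,C$ denote positive absolute constants, and a subscript indicates dependence on a parameter. The all-ones matrix is $J$.

### A. Observations

Each of $h$ reliable sources independently draws a batch of $k$ i.i.d. samples from an unknown distribution $P$. An adversary who knows $P$ supplies $n-h$ further batches.

- An **adaptive** adversary may inspect the reliable batches. For $k=1$ this is the model of [1], [2].
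- An **oblivious** adversary chooses its batches independently of the reliable ones.

The learner receives all batches $Z_1,\dots,Z_n$ in uniformly random order. We denote the unknown set of reliable indices by $H$.

### B. Objective

The learner outputs at most $\ell$ answers. We consider two tasks.

- **Mean estimation.** Here $P=\mathcal N(\mu,I_d)$, and an answer $a\in\mathbb R^d$ has error $\mathcal E_P(a)=\|a-\mu\|$.
- **Classification.** Here $P$ is any distribution on binary-labeled examples, and $\mathcal C$ is a class of VC dimension $d\ge1$, subject to the usual measurability conditions. An answer is any classifier. Its error $\mathcal E_P(a)$ is its misclassification risk minus the infimum of the risk over $\mathcal C$.

**Definition 1.** A learner *achieves error $\rho$* if, for every $P$ and every adversary, its list contains an answer of error at most $\rho$ with probability at least $0.9$. The infimum of the errors achievable with list size $\ell$ is denoted by $\rho_{\rm A}(\ell)$ for adaptive adversaries and by $\rho_{\rm O}(\ell)$ for oblivious ones.

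**Remark 1.** For mean estimation, all errors scale as $1/\sqrt k$. Indeed, a learner can replace each batch by its mean. Conversely, a batch can be generated from its mean by adding independent centered Gaussian residuals. We therefore take $k=1$ in Algorithm 1 and in Sections V and VII. There the data are points $x_1,\dots,x_n$, and $y_S$ denotes their average over a set $S$.

## III. Two multi-stage algorithms

### A. Algorithm 1: adaptive adversaries

Put $|w|_*:=\|w\|_1+\sqrt s\,\|w\|_2$ and $B:=C_0\Lambda$, where $C_0$ is a sufficiently large constant. Call a set $S$ of size $h$ *plausible* if, for every $w\in\mathbb R^S$,
$$\Big\|\sum_{i\in S}w_i(x_i-y_S)\Big\|\le\sqrt d\,\Big(\|w\|_2^2-\frac{(\sum_iw_i)^2}{h}\Big)^{1/2}+B|w|_*. \tag{1}$$
The algorithm takes an integer parameter $r\ge1$.

*Stage 1 (Coarse localization).* Choose a maximal family of plausible sets whose pairwise intersections have size at most $s/2$. Around the average of each chosen set, place a closed ball of radius
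$$R_1:=3\sqrt{d/\max\{s,1\}}+5B.$$

*Stage 2 (Denoising).* For each ball $K$, let $\mathcal F_K$ consist of the plausible sets $S$ with $y_S\in K$. Choose $m_1,\dots,m_n\in K$ to minimize
$$\max_{S\in\mathcal F_K}\Big\|\frac1h\sum_{i\in S}(x_i-m_i)\Big\|. \tag{2}$$

*Stage 3 (Sampling).* For each ball, output $\lceil6\alpha^{-r}\rceil$ independent candidates. Each candidate is the average of $r$ of the vectors $m_i$, drawn uniformly with replacement.

### B. Algorithm 2: oblivious adversaries

This algorithm applies to any task with a base learner and a score $\psi$ such that, for a reliable batch $Z$ and all fixed answers $a,b$,
$$\mathbb P\big(\psi(Z,b)\le\psi(Z,a)\big)\le\exp\Big(-\frac k8\big(\mathcal E_P(b)-\mathcal E_P(a)\big)_+^2\Big). \tag{3}$$
Fix $\eta\in(0,1/4]$ and set
$$h_1=\lceil(1-3\eta)h\rceil,\qquad h_2=\lceil\eta h/2\rceil,\qquad \Gamma=9\Lambda^2/\eta.$$

*Information splitting.* Assign each source independently to Part 1, 2 or 3, with probabilities $1-2\eta,\eta,\eta$. If a part is too small for the steps below, output an arbitrary answer.

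*Stage 1 (Enumeration).* Run the base learner on every set of $h_1$ sources in Part 1. Let $\mathcal M$ be the set of outputs.

*Stage 2 (Reweighting).* An *expert* is a pair $(a,T)$, where $a\in\mathcal M$ and $T$ is a set of $h_2$ sources in Part 2. Start with equal weights that sum to one. For each source $i$ in Part 2, in order, do the following.

1. Let $W_i$ be the probability distribution on $\mathcal M$ with $W_i(a)$ proportional to the total weight of the experts $(a,T)$ with $i\in T$.
2. Compute $F_i(a):=W_i\{b:\psi(Z_i,b)\le\psi(Z_i,a)\}$, which is positive.
3. Divide the weight of every expert $(a,T)$ with $i\in T$ by $2\sqrt{F_i(a)}$.

Then draw a shortlist of $\lceil e^{4\Gamma}\rceil$ independent answers from the average $\overline W$ of the distributions $W_i$.

*Stage 3 (Voting).* Draw $\lceil20/\alpha\rceil$ sources from Part 3, uniformly with replacement. For each of them, output the shortlisted answer of smallest score.

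### C. Computational complexity

As written, both algorithms take exponential time. Algorithm 1 has the following *efficient version*. Let $D:=(\sqrt d+\sqrt h+3)^2$.

In Stage 1, we use the main result of [4]. If some $\alpha n$ points have empirical covariance at most $vI$, a randomized polynomial-time algorithm returns $O(1/\alpha)$ vectors, one of which is within $O(\sqrt{v/\alpha})$ of the average of those points. A constant number of repetitions makes the success probability at least $0.99$. We take $v=D/h$ and place balls of radius $R_1=C\sqrt{D/s}$ around the returned vectors.

In Stage 2, consider a ball $K$ with center $o$. Let $\mathcal Q_K$ be the set of symmetric $n\times n$ matrices $Q$, with diagonal $\pi$, for which some $V=[v_1,\dots,v_n]\in\mathbb R^{d\times n}$ satisfies
$$
\begin{gathered}
Q\succeq0,\qquad \operatorname{tr}Q=h,\qquad \mathbf 1^\top Q\mathbf 1=h^2,\\
\|\pi_i(x_i-o)-v_i\|\le\pi_iR_1\ \ \text{for all } i,\qquad V^\top V\preceq D\big(\operatorname{diag}(\pi)-Q/h\big).
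\end{gathered}\tag{4}
$$
Discard the ball if $\mathcal Q_K$ is empty. Otherwise, choose $m\in K^n$ to minimize $\max_{Q\in\mathcal Q_K}\Phi(Q,m)$, where
$$\Phi(Q,m):=h^{-2}\sum_{i,j}Q_{ij}\langle x_i-m_i,x_j-m_j\rangle.$$
Stage 3 is unchanged.

The constraints (4) are semidefinite-representable, and the objective is convex in $m$. With the usual convention of ignoring numerical precision in convex programming, the running time is polynomial in $n$, $d$ and $\alpha^{-r}$.

## IV. Theoretical guarantees and information-theoretic lower bounds

### A. Theoretical guarantees

**Theorem 1 (Adaptive adversaries).** *For mean estimation, the following hold.*

*(a)* $\displaystyle \rho_{\rm A}(2/\alpha)\le \frac C{\sqrt k}\Big(\sqrt{\frac d{\max\{\alpha^2n,1\}}}+\Lambda\Big).$

*(b) Algorithm 1 outputs at most $C\alpha^{-r-1}$ candidates and achieves error*
$$\Big(\kappa(\alpha)+\frac C{\sqrt r}\Big)\sqrt{\frac d{\alpha^2nk}}+\frac{C\Lambda}{\sqrt k}.$$

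*(c) The efficient version satisfies (b) with $\Lambda$ replaced by $\alpha^{-1/2}$.*

**Theorem 2 (Oblivious adversaries).** *Suppose that (3) holds and that $\eta\alpha n\ge1200$. Suppose also that, on $h_1$ reliable batches, the base learner has error at most $\rho_0$ with probability at least $0.95$. Then*
$$\rho_{\rm O}(21/\alpha)\le\rho_0+\frac{34\Lambda}{\sqrt{\eta k}}.$$
*In particular, for mean estimation,*
$$\rho_{\rm O}(21/\alpha)\le\sqrt{\frac d{(1-3\eta)\alpha nk}}+\frac{C\Lambda}{\sqrt{\eta k}}.$$

### B. Information-theoretic lower bounds

**Theorem 3 (Impossibility results).** *Consider mean estimation with $\ell\ge1/\alpha$, and let $\eta\in(0,1/2)$.*

*(a) If $\ell\le c/\alpha^2$ and $\log\ell\le cd$, then*
$$\rho_{\rm A}(\ell)\ge\frac c{\sqrt{\alpha\ell}}\sqrt{\frac d{k\max\{\alpha^2n,1\}}}.$$

*(b) If $\alpha\le\frac12-\eta$, $\ \ell\le\dfrac{c_\eta\log n}{\alpha\log(1/\alpha)}$, and $\log\ell\le c_\eta d$, then*
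$$\rho_{\rm A}(\ell)\ge(1-\eta)\,\kappa(\alpha)\sqrt{\frac d{\alpha^2nk}}.$$

*(c) If $\log\ell\le c_\eta d$, then $\rho_{\rm O}(\ell)\ge(1-\eta)\sqrt{d/(\alpha nk)}$.*

**Corollary 1.** *For mean estimation, the following hold.*

*(i) Fix $A\ge21$ and let $\ell=A/\alpha$. If $\alpha\le c_A$ and $C_A\Lambda\le\varepsilon\sqrt k\le c_A\sqrt d$, then the number of sources necessary and sufficient for error $\varepsilon$ is*
$$\Theta_A\Big(\frac d{\alpha^2k\varepsilon^2}\Big)\ \text{(adaptive)},\qquad \Theta_A\Big(\frac d{\alpha k\varepsilon^2}\Big)\ \text{(oblivious)}.$$

*(ii) Fix $\alpha<1/2$. Let $n\to\infty$, $d/n\to\infty$, and $\ell\to\infty$ with $\ell=o(\log n)$. Then*
$$\rho_{\rm O}(\ell)\sim\sqrt{\frac d{\alpha nk}},\qquad \rho_{\rm A}(\ell)\sim\Big(1+\sqrt{\frac{1-\alpha}\alpha}\Big)\sqrt{\frac d{\alpha nk}}.$$
*The efficient version of Algorithm 1 attains the second limit.*

Part (i) combines Theorems 1(a), 2, 3(a) and 3(c). Part (ii) follows from Theorems 1(c), 2, 3(b) and 3(c) by letting $r\to\infty$ and $\eta\to0$ slowly enough.

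**Remark 2.** Three comments follow.

1. Take $k=1$, $n\asymp d/\alpha$, $d\ge1/\alpha$, and $\ell=21/\alpha$. The error is $O(\sqrt{\log(1/\alpha)})$ against an oblivious adversary. It is $\Omega(\alpha^{-1/2})$ against an adaptive one, regardless of running time.
2. The lower limit on $\varepsilon$ in Corollary 1(i) is of the order of the error that remains with unlimited data [2].
3. Theorem 3(b) covers lists that grow at most logarithmically with $n$. We do not determine the adaptive error for substantially longer lists.

### C. Classification

**Theorem 4.** *For every class of VC dimension $d$,*
$$\rho_{\rm A}(2/\alpha)\le C\Big(\sqrt{\frac d{\alpha^2nk}}+\frac\Lambda{\sqrt k}\Big),\qquad \rho_{\rm O}(21/\alpha)\le C\Big(\sqrt{\frac d{\alpha nk}}+\frac\Lambda{\sqrt k}\Big),$$
*where the second bound assumes $\alpha n\ge C$. Conversely, put $N:=n\min\{1,k/d\}$. If*
$$\alpha\le\frac14,\qquad \frac1\alpha\le\ell\le\frac{c\log N}{\alpha\log(1/\alpha)},\qquad \log\ell\le cd,$$
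*then $\rho_{\rm A}(\ell)\ge c\sqrt{d/(\alpha^2nk)}$.*

## V. Proof of Theorem 1

Let $G$ be the $d\times h$ matrix with columns $x_i-\mu$, $i\in H$. Its entries are independent standard Gaussians.

**Lemma 1.** *With probability at least $0.95$, every $u\in\mathbb R^h$ satisfies*
$$\|Gu\|\le\sqrt d\,\|u\|_2+(B/2)|u|_*.$$

*Proof.* See Appendix A. ∎

For parts (a) and (b), we work on this event. Given $w\in\mathbb R^H$, obtain $u$ by subtracting the average of $w$ from each coordinate. Then $Gu=\sum_iw_i(x_i-y_H)$ and $|u|_*\le2|w|_*$, so $H$ is plausible. Taking $u=\mathbf 1/h$ gives
$$\|y_H-\mu\|\le\sqrt{\alpha d/s}+B. \tag{5}$$

**Analysis of Stage 1.** Suppose that $M$ sets of size $h$ have pairwise intersections of size at most $s/2$. Apply Cauchy–Schwarz to the number of sets containing each index. This gives
$$M^2s=(Mh)^2/n\le Mh+M(M-1)s/2,$$
and hence $M<2/\alpha$.

By maximality, $H$ meets some chosen set $S$ in a set $A$ with $|A|>s/2$. In particular, $|A|\ge\max\{s,1\}/2$. Apply (1) to both $H$ and $S$ with $w=\mathbf 1_A/|A|$. We obtain
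$$\|y_H-y_S\|\le2\sqrt{d/|A|}+2(1+\sqrt2)B\le R_1.$$
Together with (5), this shows that the centers of the balls satisfy part (a). From now on, fix a ball $K$ that contains $y_H$.

**Analysis of Stage 2.**

**Lemma 2.** *The minimum of (2) is at most $\sqrt{(1-\alpha)d/s}+2B$.*

*Proof.* The objective for each $S$ is convex in $m$, and $K^n$ is compact and convex. By the minimax theorem, it suffices to fix a distribution $\nu$ on $\mathcal F_K$ and to find $m\in K^n$ that meets the bound on average under $\nu$.

Let $\pi_i=\nu(S\ni i)$. Set $m_i=\mathbb E_\nu[y_S\mid i\in S]\in K$ if $\pi_i>0$, and choose $m_i\in K$ arbitrarily otherwise. Draw $S,S'$ independently from $\nu$. Define $w_i=1/(h\pi_i)$ for $i\in S\cap S'$, and $w_i=0$ otherwise. For each $S'$ in the support of $\nu$,
$$\frac1h\sum_{i\in S'}(x_i-m_i)=\mathbb E_S\sum_{i\in S}w_i(x_i-y_S). \tag{6}$$
An index $i$ belongs to $S\cap S'$ with probability $\pi_i^2$. Consequently,
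$$\mathbb E\|w\|_1=\frac1h\sum_i\pi_i=1,\qquad \mathbb E\|w\|_2^2\le\frac n{h^2}=\frac1s.$$
It follows that $\mathbb E\|w\|_1^2\ge1$ and $\mathbb E|w|_*\le2$. By (1) and Jensen's inequality, the expected norm of (6) is at most
$$\sqrt{d(1/s-1/h)}+2B.$$
Since $1/h=\alpha/s$, this is the claimed bound. ∎

As $H\in\mathcal F_K$, the vector $\overline m:=h^{-1}\sum_{i\in H}m_i$ satisfies
$$\|\overline m-y_H\|\le\sqrt{(1-\alpha)d/s}+2B. \tag{7}$$

**Analysis of Stage 3.** The $r$ indices of a candidate all lie in $H$ with probability $\alpha^r$. Given this event, the candidate has mean $\overline m$ and mean squared deviation at most $R_1^2/r$. It is then within $R_1\sqrt{2/r}$ of $\overline m$ with probability at least $1/2$. The probability that no candidate is this close is at most
$$(1-\alpha^r/2)^{6\alpha^{-r}}\le e^{-3}<0.05.$$

**The overall success probability.** With probability at least $0.9$, both Lemma 1 and Stage 3 succeed. Adding (5), (7) and $R_1\sqrt{2/r}$ proves part (b).

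**Analysis of the efficient version.** The Gaussian operator norm bound [23, Thm. II.13] states that
$$\mathbb P\big(\|G\|>\sqrt d+\sqrt h+u\big)\le e^{-u^2/2}.$$
Thus $\|G\|^2\le D$ with probability at least $0.98$. On this event, the reliable points have empirical covariance at most $(D/h)I$, and $\|y_H-\mu\|\le\sqrt{\alpha D/s}$. With probability at least $0.99$, some ball $K$ then contains $y_H$.

The matrix $Q_H=\mathbf 1_H\mathbf 1_H^\top$ belongs to $\mathcal Q_K$. To see this, take $v_i=x_i-y_H$ on $H$ and $v_i=0$ elsewhere. The $H\times H$ block of $V^\top V$ has norm at most $D$ and annihilates $\mathbf 1$. It is therefore at most $D(I-J/h)$, as (4) requires.

Now take any $Q\in\mathcal Q_K$ with its matrix $V$. If $\pi_i=0$, then row $i$ of $Q$ vanishes, and we omit that index. For the other indices, put $m_i=x_i-v_i/\pi_i$, which lies in $K$ by (4). The matrix with entries $Q_{ij}/(\pi_i\pi_j)$ is positive semidefinite. Taking its inner product with the last constraint in (4) gives
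$$h^2\Phi(Q,m)\le D\Big(n-\frac1h\sum_{i,j}\frac{Q_{ij}^2}{\pi_i\pi_j}\Big)\le D(n-h).$$
The last step is Cauchy–Schwarz, using $\sum_{i,j}Q_{ij}=\sum_{i,j}\pi_i\pi_j=h^2$.

The set $\mathcal Q_K$ is compact and convex, and $\Phi$ is linear in $Q$ and convex in $m$. By the minimax theorem, the algorithm's choice of $m$ satisfies
$$\|\overline m-y_H\|^2=\Phi(Q_H,m)\le(1-\alpha)D/s.$$
The analysis of Stage 3 now gives error $(\kappa(\alpha)+C/\sqrt r)\sqrt{D/s}$, with overall probability at least $0.9$. Since $\sqrt{D/s}\le\sqrt{d/s}+4/\sqrt\alpha$, part (c) follows. ∎

## VI. Proof of Theorem 2

By Chebyshev's inequality, the following statements hold except with probability $12/(\eta h)\le0.01$:

- Part 1 contains at least $h_1$ reliable sources.
- Each of Parts 2 and 3 contains at least $h_2$ reliable sources, and at most $2\eta n$ sources in total.

Condition on such a split, on the order, and on the adversary's batches. Because the adversary is oblivious, the reliable batches remain independent with their original law.

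**Analysis of Stage 1.** Let $a^\circ\in\mathcal M$ be the output on the first $h_1$ reliable sources of Part 1. With probability at least $0.95$, its error is at most $\rho_0$. Condition on the outcome of Stage 1.

**Analysis of Stage 2.** For $a\sim W_i$, we have $\mathbb P(F_i(a)\le u)\le u$, whatever the batch $Z_i$ is. Hence
$$\mathbb E_{a\sim W_i}\frac1{2\sqrt{F_i(a)}}\le\int_0^1\frac{du}{2\sqrt u}=1.$$
The total weight therefore never increases.

There are at most $\binom nh^2\le e^{2h\Lambda^2}$ experts. Fix a set $T^\circ$ of $h_2$ reliable sources in Part 2. The final weight of $(a^\circ,T^\circ)$ is at most one, so
$$\frac1{h_2}\sum_{i\in T^\circ}\log\frac1{F_i(a^\circ)}\le2\log2+\frac{4h\Lambda^2}{h_2}\le\Gamma.$$
At least half of the indices in $T^\circ$ thus satisfy $F_i(a^\circ)\ge e^{-2\Gamma}$.

Call an answer *good* if its error is at most $\mathcal E_P(a^\circ)+\sqrt{24\Gamma/k}$. Let $Y_i$ be the contribution to $F_i(a^\circ)$ of the answers that are not good. For $i\in T^\circ$, the batch $Z_i$ is independent of $W_i$. So (3) gives $\mathbb EY_i\le e^{-3\Gamma}$.

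Apply Markov's inequality twice. Except with probability $8e^{-\Gamma}$, at most a quarter of the indices in $T^\circ$ have $Y_i\ge e^{-2\Gamma}/2$. At least $h_2/4$ indices then have $W_i(\text{good})\ge e^{-2\Gamma}/2$. Consequently,
$$\overline W(\text{good})\ge\frac\alpha{32}e^{-2\Gamma}\ge e^{-3\Gamma}.$$
The shortlist contains a good answer $a'$ except with probability $\exp(-e^\Gamma)$.

**Analysis of Stage 3.** At least a fraction $\alpha/4$ of Part 3 is reliable. A reliable source is therefore drawn except with probability $e^{-5}$. The batch of the first such source is independent of the shortlist. By (3) and a union bound, its vote has error at most $\mathcal E_P(a')+\sqrt{40\Gamma/k}$, except with probability $2e^{-\Gamma}$.

**The overall success probability.** Since $\Gamma\ge36$, the failure probabilities sum to less than $0.1$. The error is at most
$$\rho_0+(\sqrt{24}+\sqrt{40})\sqrt{\Gamma/k}\le\rho_0+34\Lambda/\sqrt{\eta k}.$$

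For mean estimation, use the sample mean as the base learner, with $\rho_0=(\sqrt d+3)/\sqrt{h_1k}$. Let $\psi(Z,a)=\|\overline Z-a\|$, where $\overline Z$ is the batch mean. Suppose that $\Delta:=\|b-\mu\|-\|a-\mu\|>0$. Then $\psi(Z,b)\le\psi(Z,a)$ implies
$$2\langle\overline Z-\mu,b-a\rangle\ge\|b-\mu\|^2-\|a-\mu\|^2\ge\Delta\|b-a\|.$$
This event has probability at most $e^{-k\Delta^2/8}$, which verifies (3). ∎

## VII. Proof of Theorem 3

We construct one random dataset with many overlapping subsets, each of which has exactly the law of a reliable sample.

**Lemma 3.** *Let $S_1,\dots,S_L\subseteq[n]$ have size at least $h$. Let batches $Z_1,\dots,Z_n$ and distributions $P_1,\dots,P_L$ be jointly random. Suppose that, for each $l$, the samples in the batches of $S_l$ are i.i.d. from $P_l$ conditionally on $P_l$. Let $\mathcal G$ be an event of probability at least $0.9$.*

*If $\rho>\rho_{\rm A}(\ell)$, then, for some outcome in $\mathcal G$, a single answer has error at most $\rho$ under $P_l$ for at least $0.8L/\ell$ indices $l$.*

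*Proof.* Fix $l$, and designate $h$ members of $S_l$ as reliable. Given $P_l$ and their batches, an adaptive adversary can draw all other batches from their conditional law. Thus a learner achieving error $\rho$, when run on a random permutation of the dataset, succeeds for $P_l$ with probability at least $0.9$.

This statement holds for every $l$ and for the same run of the learner. The expected number of successes, counted only on $\mathcal G$, is therefore at least $0.8L$. The pigeonhole principle, applied to the $\ell$ answers, completes the proof. ∎

We also use the standard bound
$$\mathbb P\big(\chi_d^2\le(1-\delta)d\big)\le e^{-\delta^2d/4}. \tag{8}$$
In the constructions below, unused sources report arbitrary fixed data.

### A. Proof of part (a)

The assumptions force $\alpha\le c$. Choose a prime $q\in[1/(4\alpha),1/(2\alpha)]$, and set
$$t=\lceil8\alpha\ell\rceil,\qquad b=\lceil h/q\rceil,\qquad j=\lceil h/b\rceil.$$
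For small enough $c$, we have $t,j\le q$. Also, $h\le jb\le2h$ and $b\le5\max\{s,1\}$.

Arrange $jbq\le n$ sources in blocks of size $b$, indexed by $\{0,\dots,j-1\}\times\mathbb Z_q$. For each slope $a\in\{0,\dots,t-1\}$ and intercept $a'\in\mathbb Z_q$, take the line $\{(u,au+a'):0\le u<j\}$. There are $L=tq\in[2\ell,5\ell]$ lines. Each block lies on $t$ lines, and two lines share at most one block. Let $S_l$ be the set of sources on line $l$.

Give the lines independent centers $\mu_l\sim\mathcal N(0,I_d/(b(t-1)))$. In each block, draw $b$ independent standard Gaussian vectors. Translate them so that their average is the sum of the centers of the $t$ lines through that block.

Fix a line $l$. Different blocks on it involve disjoint groups of $t-1$ other lines. Given $\mu_l$, their averages are thus independent $\mathcal N(\mu_l,I_d/b)$ vectors. Since Gaussian residuals are independent of their average, the points of $S_l$ are i.i.d. $\mathcal N(\mu_l,I_d)$.

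By (8) and $\log\ell\le cd$, all centers are at mutual distance at least $\sqrt{d/(bt)}$ with probability at least $0.9$. As $0.8L/\ell>1$, Lemma 3 gives
$$\rho_{\rm A}(\ell)\ge\tfrac12\sqrt{d/(bt)}.$$
This proves part (a). ∎

### B. Proof of part (b)

The preceding construction loses a factor $\sqrt t$ as the list grows. We remove this loss by giving negative correlations to sources that never belong to a common set $S_l$.

Let $2\le t\le L/2$ and $p=t/L$. A *type* is a $t$-subset of $[L]$. Take $b$ indices of every type, for a total of $n_0=b\binom Lt$. Let $S_l$ consist of the indices whose type contains $l$. Each $S_l$ has size $h_0=pn_0$. Put
$$\sigma^2:=\frac{1-p}{p^2n_0}.$$

**Lemma 4.** *For every $\gamma\in[0,1)$, there are jointly Gaussian centered scalars $x_1,\dots,x_{n_0},\mu_1,\dots,\mu_L$ with the following properties.*

1. *Given $\mu_l$, the variables $(x_i)_{i\in S_l}$ are i.i.d. $\mathcal N(\mu_l,1)$.*
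2. *For $l\ne l'$, we have $\operatorname{Var}(\mu_l-\mu_{l'})\ge2(\sigma+\gamma/\sqrt{h_0})^2$.*
3. *If $\gamma=0$, the $\mu_l$ have variance $\sigma^2$ and negative pairwise correlations.*

*Proof.* Join two indices if their types are disjoint. Let $U$ be the adjacency matrix of this regular graph, divided by its degree.

The Kneser graph on the $t$-subsets of $[L]$ has eigenvalues $(-1)^j\binom{L-t-j}{t-j}$ for $0\le j\le t$, where $j=0$ corresponds to the constant vector [24]. The eigenvalues of $U$ on $\mathbf 1^\perp$ are therefore among
$$0\qquad\text{and}\qquad(-1)^j\prod_{i=0}^{j-1}\frac{t-i}{L-t-i},\quad 1\le j\le t.$$
With $\lambda:=p/(1-p)\le1$, all of them are at most $\lambda^2$. Hence
$$\Sigma:=I-\lambda^{-2}U+(\lambda^{-2}-1)J/n_0$$
is positive semidefinite, and $\Sigma\mathbf 1=0$.

Draw $z\sim\mathcal N(0,\Sigma)$, and let $u_l$ be its average over $S_l$. The matrix $U$ vanishes on $S_l\times S_l$. That block of $\Sigma$ is thus $I+(\lambda^{-2}-1)J/n_0$. It follows that the residual vector $(z_i-u_l)_{i\in S_l}$ has covariance $I-J/h_0$ and is independent of $u_l$. Moreover,
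$$\operatorname{Var}(u_l)=\frac1{h_0}+\frac{\lambda^{-2}-1}{n_0}=\sigma^2.$$
The $u_l$ are exchangeable and sum to zero. Their pairwise covariances therefore equal $-\sigma^2/(L-1)$.

Let $\zeta$ be an independent standard Gaussian, and define
$$\beta=\frac{\gamma\sigma+h_0^{-1/2}}{\sqrt{1-\gamma^2}},\qquad \xi_l=\frac{\sqrt{1-\gamma^2}\,\zeta-\gamma u_l/\sigma}{\sqrt{h_0}},$$
$$x_i=z_i+\beta\zeta,\qquad \mu_l=u_l+\beta\zeta-\xi_l.$$
We have $\operatorname{Var}(\xi_l)=1/h_0=\operatorname{Cov}(\xi_l,u_l+\beta\zeta)$. Thus $\xi_l$ is independent of $\mu_l$. Both are functions of $(u_l,\zeta)$, so the pair is independent of the residual vector on $S_l$.

For $i\in S_l$,
$$x_i-\mu_l=(z_i-u_l)+\xi_l.$$
This vector has covariance $I$ and is independent of $\mu_l$, which is property 1. Property 2 follows from
$$\mu_l-\mu_{l'}=\Big(1+\frac\gamma{\sigma\sqrt{h_0}}\Big)(u_l-u_{l'}).$$
When $\gamma=0$, we have $\mu_l=u_l$, which gives property 3. ∎

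We now choose the parameters
$$\delta=\eta/6,\qquad L=\lceil\ell/\delta\rceil,\qquad t=\lceil(1+\delta)\alpha L\rceil,\qquad b=\Big\lfloor n\Big/\binom Lt\Big\rfloor. \tag{9}$$
Since $\alpha L\ge1/\delta$, we have $t\ge2$ and
$$(1+\delta)\alpha\le p\le(1+2\delta)\alpha\le1/2.$$
Also, $t\le4\alpha\ell/\delta$. For small enough $c_\eta$, the upper bound on $\ell$ gives
$$\binom Lt\le(e/\alpha)^t\le\sqrt n. \tag{10}$$
The assumption $\ell\ge1/\alpha$ forces $\log n\ge(\log2)/c_\eta$, so $n$ is as large as we need. In particular, $n_0\ge n-\sqrt n\ge n/(1+\delta)$, and hence $h_0\ge h$.

Apply Lemma 4 independently in each of the $d$ coordinates, with $\gamma=1-\delta$. Since $\kappa$ is increasing on $[0,1/2]$,
$$\tau:=\sigma+\frac\gamma{\sqrt{h_0}}\ge(1-\delta)\frac{\kappa(p)}{p\sqrt n}\ge(1-3\delta)\frac{\kappa(\alpha)}{\alpha\sqrt n}.$$
By (8) and $\log\ell\le c_\eta d$, with probability at least $0.9$ all pairs of centers satisfy
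$$\|\mu_l-\mu_{l'}\|^2\ge2(1-\delta)\tau^2d.$$

Let $\rho>\rho_{\rm A}(\ell)$. By Lemma 3, some ball of radius $\rho$ contains $j\ge0.8/\delta$ centers that are separated in this way. For points in such a ball, the average squared distance over all $j^2$ ordered pairs is at most $2\rho^2$. Therefore
$$\rho^2\ge(1-1/j)(1-\delta)\tau^2d.$$
This yields $\rho\ge(1-6\delta)\kappa(\alpha)\sqrt{d/(\alpha^2n)}$, as required. ∎

### C. Proof of part (c)

Let the adversary report zeros, and reveal $H$ to the learner. Draw $\mu\sim\mathcal N(0,vI_d)$. The posterior of $\mu$ is Gaussian with covariance $I_d/(h+1/v)$. Among balls of a given radius, the one centered at the posterior mean has the largest posterior mass.

Suppose that $\rho<(1-\eta)\sqrt{d/h}$, and take $v$ large. By (8), the average success probability is at most $\ell e^{-\eta^2d/4}$. This is less than $0.9$ for small enough $c_\eta$. ∎

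## Appendix A. Proof of Lemma 1

The matrix deviation inequality [25, Thm. 9.1.1] states that, for every bounded $T\subset\mathbb R^h$ and a standard Gaussian vector $g\in\mathbb R^h$,
$$\mathbb E\sup_{u\in T}\Big|\|Gu\|-\sqrt d\,\|u\|_2\Big|\le C\,\mathbb E\sup_{u\in T}|\langle g,u\rangle|.$$
Take $T=\{u:|u|_*\le1\}$ and $a=\sqrt{2\log(1/\alpha)}$. For $u\in T$,
$$|\langle g,u\rangle|\le a+\Big(\frac1s\sum_i(|g_i|-a)_+^2\Big)^{1/2}.$$
We have $\mathbb E(|g_i|-a)_+^2\le e^{-a^2/2}=\alpha$ and $h\alpha=s$. The expected supremum is thus at most $a+1=O(\Lambda)$. Markov's inequality and homogeneity in $u$ complete the proof. ∎

## Appendix B. Proof of Theorem 4

We use the standard VC inequality. For $M$ i.i.d. examples and $u\ge1$, with probability at least $1-e^{-u}$, the empirical and true risks differ by at most $C\sqrt{(d+u)/M}$ uniformly over $\mathcal C$. This follows from [25, Thm. 8.3.23] and the bounded differences inequality.

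**Oblivious upper bound.** Let $\psi$ be the empirical risk on a batch. Hoeffding's inequality gives (3). Apply Theorem 2 with $\eta=1/4$ and with empirical risk minimization as the base learner.

**Adaptive upper bound.** Let $s'=\lfloor s/2\rfloor+1$. The set $H$ has at most $(2e/\alpha)^{s'}$ subsets of size $s'$. By a union bound, with probability at least $0.9$, the empirical risk on each of them is uniformly within
$$\tau=C\big(\sqrt{d/(sk)}+\Lambda/\sqrt k\big)$$
of the risk under $P$.

Call a set $S$ of size $h$ plausible if it has this property for some distribution $P_S$ in place of $P$. Choose a maximal family of plausible sets with pairwise intersections of size at most $s/2$. As in Section V, it has fewer than $2/\alpha$ members. For each member $S$, output a classifier in $\mathcal C$ whose risk under $P_S$ is within $\tau$ of the infimum.

Some member $S$ shares at least $s'$ sources with $H$. The risks under $P_S$ and $P$ then differ by at most $2\tau$ on $\mathcal C$. The corresponding output has error at most $5\tau$.

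**Lower bound.** Identify a shattered set with $[d]$. For $\theta\in\mathbb R^d$, let $P_\theta$ draw a feature $x$ uniformly from $[d]$ and label it $\operatorname{sign}(\theta_x+g)$, where $g$ is an independent standard Gaussian.

Assign types to the sources using (9) with $\eta=1/4$. The argument for (10) now gives $\binom Lt\le\sqrt N$, and $N$ exceeds any prescribed constant when $c$ is small. As before, every $S_l$ contains at least $h$ sources.

Draw all features independently and uniformly. For a given type and a given $x$, the number of examples is binomial with mean $bk/d\ge\sqrt N/2$. Put $b'=\lceil2bk/d\rceil$. Call $x$ *light* if it occurs at most $b'$ times in every type. By the Chernoff bound, $x$ fails to be light with probability at most $\sqrt N e^{-\sqrt N/6}\le0.01$. With probability at least $0.98$, at least $d/2$ features are therefore light.

We will use Lemma 4 with $\gamma=0$ and with $b'$ indices per type. Its variance parameter satisfies
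$$\frac{cd}{\alpha^2nk}\le\sigma^2=\frac{1-p}{p^2b'\binom Lt}\le1.$$
Here we used $b'\binom Lt\le3nk/d$ and $\binom Lt\ge p^{-2}$. Given the features, generate the parameters and labels independently for each $x$, as follows.

- If $x$ is light, take a fresh copy of the variables of Lemma 4, and let $\theta_{l,x}$ be its $l$-th center. Match the examples with feature $x$ to distinct indices of their own type. Label each example by the sign of its matched variable.
- Otherwise, draw one $\mathcal N(0,\sigma^2)$ variable and use it as $\theta_{l,x}$ for every $l$. Draw the labels independently from the resulting label distribution.

Fix $l$ and condition on the features. In both cases, the coordinates of $\theta_l$ are i.i.d. $\mathcal N(0,\sigma^2)$. Hence $\theta_l$ is independent of the features. Given $\theta_l$ as well, the labels in $S_l$ are independent and have the law prescribed by $P_{\theta_l}$. So Lemma 3 applies.

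For a light $x$ and $l\ne l'$, the variables $\theta_{l,x}$ and $\theta_{l',x}$ are jointly Gaussian and negatively correlated. By Slepian's inequality,
$$\mathbb P(\theta_{l,x}\ge\sigma,\ \theta_{l',x}\le-\sigma)\ge\mathbb P(g\ge1)^2\ge1/40.$$
Apply the Chernoff bound and a union bound, using $\log\ell\le cd$. With overall probability at least $0.9$, every pair $l\ne l'$ has at least $d/160$ features of this kind.

At each such feature, any classifier disagrees with the Bayes rule for one of the two distributions. This contributes at least $\mathbb P(|g|\le\sigma)/d\ge\sigma/(2d)$ to its error under that distribution. The class $\mathcal C$ realizes both Bayes rules, because $[d]$ is shattered. Every classifier $a$ therefore satisfies
$$\mathcal E_{P_{\theta_l}}(a)+\mathcal E_{P_{\theta_{l'}}}(a)\ge\sigma/320.$$
Since $0.8L/\ell>1$, Lemma 3 gives $\rho_{\rm A}(\ell)\ge\sigma/640$. ∎
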